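\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GRIP}{\mathrm{GRIP}}
\newcommand{\GkS}{\mathrm{GkS}}
\newcommand{\dmin}{d_{\min}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}

\title{Sharp Group Restricted Isometry Bounds\\
for Every Partition and Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ranjan and Vidyasagar showed that the group restricted isometry property (GRIP) implies the group robust null space property (GRNSP), and hence that $\ell_1$-norm minimization recovers group sparse vectors. Their bound requires an isometry order above the sparsity level, and it deteriorates with the ratio of the largest to the smallest group size. We find the best possible form of this implication. For every partition into groups, every order and every isometry constant, we give an explicit null space constant and a matrix that attains it. The two statements differ only by an additive shift of $9d/4$ in the order, where $d$ is the largest group size. In the worst case over partitions, the asymptotically sharp threshold at order $tk$ for group $k$-sparse vectors is $t/(2+2\sqrt d-t)$ if $t\le(2+2\sqrt d)/(2+\sqrt d)$, and $\sqrt{(t-1)/(t-1+d)}$ otherwise. The smallest group size plays no role. The results rest on a single inequality for null vectors, which also shows that, up to the same shift, scaled projections with a one-dimensional kernel are the worst measurement matrices for every group decomposable norm. For conventional sparsity we obtain sharp thresholds that depend on the ambient dimension.
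\end{abstract}

\section{Introduction}

In group sparse recovery, the coordinates of an unknown vector are partitioned into known groups, and the vector is supported on groups of total size at most $k$. Ranjan and Vidyasagar \cite{RV} proved that ordinary $\ell_1$-norm minimization recovers such vectors if the measurement matrix is nearly isometric on group sparse vectors of a higher order. We determine how close to an isometry the matrix has to be. The terms are defined in the next two sections. Our contributions are as follows.

\begin{itemize}
\item For group sparsity, we replace the sufficient condition of \cite{RV} by a formula that is optimal \emph{for each individual partition}, up to an additive shift in the order of $9/4$ times the largest group size. It covers all orders, including those below $k$, and it uses the whole list of group sizes. The gain can be large: in one example the admissible isometry constant rises from $0.03$ to $0.69$. The same method gives sharp bounds for the Group LASSO norm. Both low orders and the Group LASSO norm were left open in \cite{RV}.

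\item For conventional sparsity, we find the optimal null space constant at every order, up to the same shift. We also show by how much the dimension-free threshold of Cai and Zhang \cite{CZ} can be raised when the dimension is a small multiple of the sparsity.
\end{itemize}

\section{Conventional Sparsity}

\subsection{Summary of Known Results}

Let $A\in\R^{m\times n}$ and $y=Ax+\eta$, where $\nm{\eta}_2\le\epsilon$. \textbf{Basis pursuit} returns
\begin{equation}\label{eq:BP}
\hat x\in\operatorname*{arg\,min}_z\ \nm z_1\quad\text{s.t.}\quad\nm{y-Az}_2\le\epsilon .
\end{equation}
The matrix $A$ has the \textbf{restricted isometry property (RIP)} of order $K$ with constant $\delta\in(0,1)$ if
\begin{equation}\label{eq:RIP}
(1-\delta)\nm z_2^2\le\nm{Az}_2^2\le(1+\delta)\nm z_2^2
\end{equation}
whenever $z$ has at most $K$ nonzero components.

\begin{theorem}[Cai and Zhang \cite{CZ}; Zhang and Li \cite{ZL}]\label{thm:CZ}
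Let $tk\ge2$ be an integer. Basis pursuit robustly recovers $k$-sparse vectors if $A$ has the RIP of order $tk$ with $\delta<\sqrt{(t-1)/t}$ when $t\ge4/3$, or with $\delta<t/(4-t)$ when $t<4/3$. Neither bound can be raised uniformly in $k$ and $n$.
\end{theorem}

In \cite{RV} the first bound is shown to imply the $\ell_2$-robust null space property (RNSP) of \cite{FR}, which is Definition~\ref{def:GRNSP} below with groups of size one. Recently R.~Y.~Zhang \cite{RYZ} extended both bounds to the LASSO. That analysis bounds the largest $k$ components of a vector by the remaining ones, with gain
\begin{equation}\label{eq:RYZ}
\frac{\delta}{\sqrt{(1-\delta^2)(t-1)}}\quad(t\ge4/3),\qquad
\sqrt{\frac{\delta}{t-(3-t)\delta}}\quad(t<4/3).
\end{equation}

\subsection{Our Contributions}

Theorem~\ref{thm:conv} identifies the optimal gain. Its two branches meet at $t=2/(1+\delta)$, and in the low order range it is smaller than the value in \eqref{eq:RYZ}. The same theorem gives thresholds for a fixed ratio $n/k$.

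\section{Group Sparsity}

\subsection{Definitions}

Let $G_1,\dots,G_g$ partition $[n]$, and put $d_j=|G_j|$, $d=\max_jd_j$ and $\dmin=\min_jd_j$. For $S\subseteq[n]$, the vector $h_S$ agrees with $h$ on $S$ and vanishes elsewhere. We write $h_{[j]}$ for $h_{G_j}$. A \textbf{group set} is a union of groups. For real $K$, a vector is \textbf{group $K$-sparse} if it is supported in a group set of cardinality at most $K$. Throughout, $k\ge\dmin$ is an integer, and $\GkS$ is the family of nonempty group sets of cardinality at most $k$.

\begin{definition}
The matrix $A$ satisfies $\GRIP(K,\delta)$ if \eqref{eq:RIP} holds for all group $K$-sparse $z$.
\end{definition}

\begin{definition}[\cite{RV}]\label{def:GRNSP}
The matrix $A$ has the \textbf{$\ell_2$-GRNSP} with constants $\rho<1$ and $\tau$ if
\begin{equation}\label{eq:GRNSP}
\sqrt k\,\nm{h_S}_2\le\rho\nm{h_{S^c}}_1+\tau\nm{Ah}_2
\qquad\forall h\in\R^n,\ \forall S\in\GkS .
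\end{equation}
\end{definition}

By the Cauchy--Schwarz inequality, \eqref{eq:GRNSP} implies
\begin{equation}\label{eq:L1}
\nm{h_S}_1\le\rho\nm{h_{S^c}}_1+\tau\nm{Ah}_2
\qquad\forall h\in\R^n,\ \forall S\in\GkS ,
\end{equation}
and \eqref{eq:L1} with $\rho<1$ gives robust recovery (Theorem~\ref{thm:error}). In the other direction, suppose that $Ah=0$, $h\ne0$ and $\nm{h_S}_1\ge\nm{h_{S^c}}_1$ for some $S\in\GkS$. Then $h_S$ and $-h_{S^c}$ have the same measurements, so $h_S$ is not the unique minimizer for its own noiseless data. We then say that basis pursuit \textbf{fails}.

A norm is \textbf{group decomposable} if $\nm h=\sum_j\nm{h_{[j]}}$. Examples are the $\ell_1$-norm and the unweighted and weighted Group LASSO norms \cite{YL},
\[
\nm h_{\rm GL}=\sum_j\nm{h_{[j]}}_2,\qquad
\nm h_w=\sum_j\sqrt{d_j}\,\nm{h_{[j]}}_2 .
\]
Note that $\nm h_1\le\nm h_w\le\sqrt d\,\nm h_1$.

\subsection{Literature Review}

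Most of the literature measures sparsity by the \emph{number} of nonzero groups and minimizes $\nm\cdot_{\rm GL}$. In that setting the group sizes do not enter. Eldar and Mishali \cite{EM} introduced the corresponding block RIP. The thresholds of Theorem~\ref{thm:CZ} were carried over by Traonmilin and Gribonval \cite{TG} for $t=2$, by Chen and Li \cite{CL} for high orders, and by Huang et al.\ \cite{HWWZ} for low orders. RIP conditions for general regularizers, imposed on differences of two model vectors, are studied in \cite{TG,TGV}.

When sparsity is measured by the \emph{total size} of the nonzero groups, less is known. Ahsen and Vidyasagar \cite{AV} give sufficient conditions for a range of penalties. Rauhut and Ward \cite{RW} treat the closely related model of weighted sparsity. For basis pursuit, the best result we know of is the main theorem of \cite{RV}. We write $q$ for the integer denoted there by $(t-1)k$, and simplify the expression for the bound.

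\begin{theorem}[Ranjan and Vidyasagar \cite{RV}]\label{thm:RV}
Let $q$ be a positive integer. Then $\GRIP(k+qd,\delta)$ implies the $\ell_2$-GRNSP if
\begin{equation}\label{eq:RV}
\delta<\sqrt{\frac q{q+k}}\;
\left[1+\frac{k}{2(q+k)}\left(\frac d{\dmin}-1\right)\right]^{-1}.
\end{equation}
\end{theorem}

\subsection{Our Contributions}

Theorem~\ref{thm:main} gives the optimal version of Theorem~\ref{thm:RV} for a given partition, and Theorem~\ref{thm:closed} gives its worst case over partitions in closed form. Theorem~\ref{thm:noshift} involves no shift in the order. In particular, it deletes the bracketed factor from \eqref{eq:RV}. Theorem~\ref{thm:norms} covers all group decomposable norms.

These results are stated in Section~\ref{sec:group} and specialized to conventional sparsity in Section~\ref{sec:conv}. Sections~\ref{sec:disc} and~\ref{sec:num} contain comparisons and examples. The proofs are in Section~\ref{sec:proofs}.

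\section{Main Results -- I: Group Sparse Recovery}\label{sec:group}

The formulas are simplest in terms of
\[
\mu:=\frac{2\delta}{1+\delta}\in(0,1),\qquad\text{so that}\quad\delta=\frac{\mu}{2-\mu}.
\]
For $h\ne0$, let $A_h$ be $\sqrt{1+\delta}$ times an $(n-1)\times n$ matrix whose rows form an orthonormal basis of $h^\perp$. Thus $A_hh=0$.

\subsection{Group Robust Null Space Property}

Fix a nonempty group set $S$. Let $\theta$ assign a number $\theta_j\in[0,1]$ to each group outside $S$, and define
\[
W(\theta)=\sum_{j:\,G_j\cap S=\emptyset}\theta_jd_j,\qquad
\Lambda(\theta)=\sum_{j:\,G_j\cap S=\emptyset}\theta_j\sqrt{d_j}.
\]
For $\mu|S|<K\le\mu n$, define $\gamma_S>0$ by
\begin{equation}\label{eq:gamma}
\gamma_S^2=\max\left\{\frac{\mu W(\theta)+|S|-K}{(1-\mu)\Lambda(\theta)^2}
\ :\ \mu\bigl(|S|+W(\theta)\bigr)\ge K\right\}.
\end{equation}
The feasible set is nonempty and compact, it excludes $\theta=0$, and on it the numerator is at least $(1-\mu)|S|$. For a given value of $W$, the smallest $\Lambda$ is obtained by filling the groups in decreasing order of size. Hence \eqref{eq:gamma} is a maximization over one real variable, and it has a maximizer with at most one $\theta_j$ in $(0,1)$.

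\begin{theorem}\label{thm:main}
Let the partition be arbitrary, let $S$ be a nonempty group set, and let $\mu|S|<K\le\mu n$.
\begin{enumerate}
\item[(a)] If $A$ satisfies $\GRIP(K+2d,\delta)$, then
\[
\nm{h_S}_2\le\gamma_S\nm{h_{S^c}}_1+\tau_S\nm{Ah}_2\qquad\forall h\in\R^n,
\]
where
\[
\tau_S=2\max\left\{1,\sqrt{K/|S|}\right\}
\max\left\{\frac1{1-\mu},\ \frac{\sqrt{|S|}\,\gamma_S}{\mu}\right\}.
\]
\item[(b)] There is a vector $h$, constant and positive on $S$, such that $\nm{h_S}_2=\gamma_S\nm{h_{S^c}}_1$ and $A_h$ satisfies $\GRIP(K-d/4,\delta)$.
\end{enumerate}
\end{theorem}

The excluded values of $K$ are degenerate. If $K>\mu n$, then $\GRIP(K+2d,\delta)$ forces $A$ to be injective, by Lemma~\ref{lem:level}. If $0<K\le\mu|S|$, then the indicator vector of $S$ is a null vector of a matrix with $\GRIP(K,\delta)$, by Lemma~\ref{lem:proj}. Maximizing over $S$ in Theorem~\ref{thm:main} gives the following.

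\begin{corollary}\label{cor:main}
Let $\mu k<K\le\mu n$, and put
\[
\rho_2=\max_{S\in\GkS}\sqrt k\,\gamma_S,\qquad
\rho_1=\max_{S\in\GkS}\sqrt{|S|}\,\gamma_S,\qquad
\tau=\max_{S\in\GkS}\sqrt k\,\tau_S .
\]
Every matrix with $\GRIP(K+2d,\delta)$ satisfies \eqref{eq:GRNSP} with $\rho=\rho_2$, and \eqref{eq:L1} with $\rho=\rho_1$. For each of these inequalities, some matrix with $\GRIP(K-d/4,\delta)$ violates it for every smaller $\rho$ and every $\tau$. In particular, basis pursuit achieves robust recovery for all matrices of the first class if $\rho_1<1$, and it fails for some matrix of the second class if $\rho_1\ge1$.
\end{corollary}

Next we use no information about the partition other than $d$. For $t>\mu$, define
\begin{equation}\label{eq:phi}
\phi=\phi(t,\delta)=
\begin{cases}
\dfrac{\mu}{t-\mu},& t\le2-\mu,\\[2ex]
\dfrac{\mu}{2\sqrt{(1-\mu)(t-1)}}=\dfrac{\delta}{\sqrt{(1-\delta^2)(t-1)}},& t\ge2-\mu .
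\end{cases}
\end{equation}
For $L\ge1$, put $t_L=(2+2L)/(2+L)$ and
\begin{equation}\label{eq:dstar}
\delta_\star(t,L)=
\begin{cases}
\dfrac{t}{2+2L-t},&0<t\le t_L,\\[2ex]
\sqrt{\dfrac{t-1}{t-1+L^2}},& t\ge t_L .
\end{cases}
\end{equation}
We verify in Section~\ref{ssec:pf} that
\begin{equation}\label{eq:equiv}
\delta<\delta_\star(t,L)\quad\Longleftrightarrow\quad\mu<t\ \text{ and }\ L\phi(t,\delta)<1,
\end{equation}
and that $L\phi=1$ at $\delta=\delta_\star(t,L)$.

\begin{theorem}\label{thm:closed}
Let $t>\mu$.
\begin{enumerate}
\item[(a)] If $A$ satisfies $\GRIP(tk+2d,\delta)$, then for all $h\in\R^n$ and $S\in\GkS$,
\begin{equation}\label{eq:closed}
\sqrt k\,\nm{h_S}_2\le\phi\,\nm{h_{S^c}}_w+\frac{2\sqrt k}{\min\{1,t\}-\mu}\nm{Ah}_2 .
\end{equation}
Hence if $\delta<\delta_\star(t,\sqrt d)$, then $A$ has the $\ell_2$-GRNSP with $\rho=\sqrt d\,\phi$.
\item[(b)] Let $S$ be a group set with $|S|=k$, and suppose that at least $2tk/(\mu d)$ groups of size $d$ lie outside $S$. Then there is a vector $h$, constant and positive on $S$, such that $A_h$ satisfies $\GRIP(tk-d/4,\delta)$ and
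\[
\sqrt k\,\nm{h_S}_2=\phi\,\nm{h_{S^c}}_w
=\sqrt d\,\phi\,\nm{h_{S^c}}_{\rm GL}=\sqrt d\,\phi\,\nm{h_{S^c}}_1 .
\]
Hence basis pursuit fails for $A_h$ if $\delta\ge\delta_\star(t,\sqrt d)$.
\end{enumerate}
\end{theorem}

Applying (b) with $t+9d/(4k)$ in place of $t$ shows that, for fixed $t$ and $d$, no constant larger than $\delta_\star(t,\sqrt d)$ is valid in (a) for all $k$. This is the sense in which Theorem~\ref{thm:CZ} is sharp.

Some additive term in the order is unavoidable, as Section~\ref{sec:num} shows. It can nevertheless be dropped in the following cases.

\begin{theorem}\label{thm:noshift}
\leavevmode
\begin{enumerate}
\item[(a)] Let the partition be arbitrary and let $q$ be a positive integer. If $A$ satisfies $\GRIP(k+qd,\delta)$ with $\delta<\sqrt{q/(q+k)}$, then it has the $\ell_2$-GRNSP with
\[
\rho=\delta\sqrt{\frac{k}{q(1-\delta^2)}},\qquad\tau=\frac{2\sqrt k}{1-\delta}.
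\]
\item[(b)] Let all groups have size $d$, and put $L=\sqrt d$. Let $k=ld\le n$ and $t=s/l$, with integers $l\ge1$ and $s\ge2$. Suppose that $t\ge t_L$, or $s$ is even, or $s>1+L$. Then $\GRIP(tk,\delta)$ with $\delta<\delta_\star(t,L)$ implies the $\ell_2$-GRNSP.
\item[(c)] In the setting of (b), suppose that $L$ is an integer, $t\le t_L$ and $n\ge(1+L)k$. Then the threshold is exact: basis pursuit fails for some matrix with $\GRIP(tk,\delta_\star(t,L))$.
\end{enumerate}
\end{theorem}

\subsection{Other Group Decomposable Norms}

The matrices $A_h$ are extremal whichever group decomposable norm is minimized.

\begin{theorem}\label{thm:norms}
Let $\nm\cdot$ be group decomposable, let $S$ be a group set, and let $K,\rho>0$. Suppose that some matrix with $\GRIP(K+2d,\delta)$ has a null vector $h\ne0$ with $\nm{h_S}\ge\rho\nm{h_{S^c}}$. Then there is $\tilde h\ne0$ such that $\nm{\tilde h_S}\ge\rho\nm{\tilde h_{S^c}}$ and $A_{\tilde h}$ satisfies $\GRIP(K-d/4,\delta)$.
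\end{theorem}

Closed form bounds follow from \eqref{eq:closed}. Suppose that $L^{-1}\nm\cdot_w\le\nm\cdot\le\nm\cdot_w$. Since $\nm{h_S}_w\le\sqrt k\nm{h_S}_2$, the condition $\GRIP(tk+2d,\delta)$ with $\delta<\delta_\star(t,L)$ gives \eqref{eq:L1} for the norm $\nm\cdot$, with $\rho=L\phi<1$.

For the weighted Group LASSO we have $L=1$, so the thresholds of Theorem~\ref{thm:CZ} hold for arbitrary group sizes. For the unweighted one, we apply this to $\sqrt{\dmin}\nm\cdot_{\rm GL}$ and get $L=\sqrt{d/\dmin}$. Both thresholds are asymptotically sharp by Theorem~\ref{thm:closed}(b), where in the second case $S$ is taken to consist of groups of size $\dmin$.

\subsection{Error Bounds on the Residual Vector}

\begin{theorem}\label{thm:error}
Let $\hat x$ solve \eqref{eq:BP}, and put $\sigma=\min_{S\in\GkS}\nm{x_{S^c}}_1$. If \eqref{eq:L1} holds with $\rho<1$, then
\[
\nm{\hat x-x}_1\le\Delta:=\frac{2(1+\rho)\sigma+4\tau\epsilon}{1-\rho}.
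\]
If moreover \eqref{eq:GRNSP} holds and $k\ge d$, then for all $p\in[1,2]$,
\[
\nm{\hat x-x}_p\le\frac{\Delta}{\lfloor k/d\rfloor^{1-1/p}}+\frac{\rho\Delta+2\tau\epsilon}{k^{1-1/p}} .
\]
\end{theorem}

The first bound is that of \cite{RV}. In the second, the coefficient of $\sigma$ decays with $k$ for $p>1$, whereas in the group bound of \cite{RV} it does not tend to zero.

\section{Main Results -- II: Conventional Sparse Recovery}\label{sec:conv}

\begin{theorem}\label{thm:conv}
Let all groups have size one.
\begin{enumerate}
\item[(a)] If $t>\mu$, the RIP of order $tk+2$ with constant $\delta$ implies \eqref{eq:GRNSP} with $\rho=\phi(t,\delta)$ and some $\tau$. If $n\ge k+2tk/\mu$, the RIP of order $tk-1/4$ does not imply it with any smaller $\rho$.
\item[(b)] Let $t>4/3$ and $\nu=n/k-1$. Suppose that $\max\{1,t-1\}<\nu\le t-1+\sqrt{t(t-1)}$, and put
\[
\bar\delta=\frac{\nu^2+t-1}{\nu^2+2\nu-t+1}.
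\]
The RIP of order $tk+2$ with $\delta<\bar\delta$ implies the $\ell_2$-RNSP. Basis pursuit fails for some matrix having the RIP of order $tk$ with constant $\bar\delta$.
\end{enumerate}
\end{theorem}

At the upper end of the range of $\nu$ we have $\bar\delta=\sqrt{(t-1)/t}$, and elsewhere $\bar\delta$ is strictly larger. For example, $t=2$ and $n=3k$ give $5/7$ in place of $1/\sqrt2$.

\section{Discussion of Our Contributions}\label{sec:disc}

\subsection{Group Sparsity}

At the same order as in Theorem~\ref{thm:RV}, Theorem~\ref{thm:noshift}(a) gives a strictly larger threshold whenever the group sizes are not all equal. With $tk=k+qd$, this threshold is the second branch of $\delta_\star(t,\sqrt d)$. This first improvement needs only a small change to the arguments of \cite{CZ,RV}.

The more substantial improvements lie in two other directions. First, for $1<t<t_L$ the first branch of \eqref{eq:dstar} exceeds the second expression, and for $t\le1$ Theorem~\ref{thm:RV} does not apply. For example, with equal groups and $l$ even, $\GRIP(k,\delta)$ suffices as soon as $\delta<1/(1+2\sqrt d)$. Second, Theorem~\ref{thm:main} accounts for how many groups there are of each size. A few large groups then cost very little, whereas in \eqref{eq:RV} one large group costs as much as many.

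Two limitations remain. The gap of $9d/4$ between the orders in Theorem~\ref{thm:main} is negligible only when $K$ is large compared with $d$. Also, our optimality statements concern $\delta$ and $\rho$. We have not optimized $\tau$, which may exceed the value in \cite{RV}.

\subsection{Conventional Sparsity}

For $d=1$, Theorem~\ref{thm:noshift}(b) contains both sufficient conditions of Theorem~\ref{thm:CZ}, because every odd $s\ge3$ exceeds $1+L=2$. The second branch of $\phi$ is the known high order gain in \eqref{eq:RYZ}. For $t<4/3$ and $\delta<t/(4-t)$, the gain in \eqref{eq:RYZ} equals $\sqrt{\psi/(2-\psi)}$, where $\psi=\mu/(t-\mu)<1$. This exceeds $\psi$, and $\psi\ge\phi$.

Several ingredients of our proofs come from this literature. Averaging a difference of two squares over sparse vectors is the method of \cite{CZ}. Sampling the large components as well is due to \cite{ZL}, and both arguments are put in probabilistic form in \cite{RYZ}. Matrices of the form $A_h$ serve as counterexamples in \cite{DG,CZ}. Our rounding procedure is the pivotal method of Deville and Till\'e \cite{DT}; see also \cite{Sri}. The new step is Lemma~\ref{lem:level}. It makes no reference to a support set or a decoder, and it has a near converse, Lemma~\ref{lem:proj}.

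\section{Numerical Examples}\label{sec:num}

Take $k=16000$ and $K=2k$. Let the partition consist of $g_1$ groups of size $16$ and at least $4k$ singletons. Theorems~\ref{thm:RV} and~\ref{thm:noshift}(a) apply with $q=1000$.

By \eqref{eq:gamma}, we have $\rho_1\ge1$ exactly when some $S$ and $\theta$ satisfy
\[
\mu(|S|+W)\ge K,\qquad|S|\,(\mu W+|S|-K)\ge(1-\mu)\Lambda^2 .
\]
Write $\Lambda=\lambda k$. Then $W\le kw(\lambda)$, where $w(\lambda)=\min\{4\lambda,\ \lambda+12g_1/k\}$. The worst case is to let $S$ consist of $k$ singletons and to fill the large groups first. Solving for $\delta$ gives the threshold
\[
\left[1+2\max_{\lambda\ge1}\frac{w(\lambda)-1}{\lambda^2+1}\right]^{-1},
\]
which is listed in Table~\ref{tab:1}. Below this value, every matrix with the GRIP of order $32032$ gives robust recovery. At this value, basis pursuit fails for a matrix with the GRIP of order $31996$.

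\begin{table}[ht]
\centering
\begin{tabular}{|r|c|c|c|}
\hline
$g_1$&Theorem~\ref{thm:RV} (\cite{RV})&Theorem~\ref{thm:noshift}(a)&Corollary~\ref{cor:main}\\
\hline
100&0.0301&0.2425&0.6958\\
1000&0.0301&0.2425&0.5616\\
2000&0.0301&0.2425&0.4000\\
4000&0.0301&0.2425&0.2500\\
6000&0.0301&0.2425&0.2425\\
\hline
\end{tabular}
\caption{Thresholds for $\delta$ with $k=16000$, $K=2k$, $d=16$ and $\dmin=1$.}
\label{tab:1}
\end{table}

Our second example shows that $2d$ cannot be replaced by $d-1$ in Theorem~\ref{thm:closed}(a), and that the restriction on $s$ in Theorem~\ref{thm:noshift}(b) cannot simply be deleted. Take $52$ groups of size $d=25$, with $k=50$ and $t=3/2$. Then $\delta_\star(t,5)=1/7$.

Let $u$ be a unit vector that is constant on two groups and zero elsewhere. Let $v$ have the entry $1/\sqrt{50}$ at one coordinate of each of the other $50$ groups, and zeros elsewhere. The matrix $I-uv^T-vu^T$ is positive semidefinite, so it equals $A^TA$ for some $A$. If $z$ is supported on a union $T$ of three groups, then
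\[
\bigl|\nm{Az}_2^2-\nm z_2^2\bigr|=2|\langle u,z\rangle\langle v,z\rangle|
\le\nm{u_T}_2\nm{v_T}_2\nm z_2^2\le\nm z_2^2/\sqrt{50}.
\]
Thus $A$ satisfies $\GRIP(tk+d-1,1/\sqrt{50})$, and $1/\sqrt{50}<1/7$. But $A(u+v)=0$ and $\nm u_1=\nm v_1$, so basis pursuit fails.

\section{Proofs of Main Results}\label{sec:proofs}

Define the symmetric bilinear form and the quadratic form
\[
B(z,z')=\langle z,z'\rangle-\frac{\langle Az,Az'\rangle}{1+\delta},\qquad Q(z)=B(z,z).
\]
Inequality \eqref{eq:RIP} is equivalent to $0\le Q(z)\le\mu\nm z_2^2$. So if it holds for both $X$ and $Y$, then
\begin{equation}\label{eq:polar}
B(X-Y,X+Y)=Q(X)-Q(Y)\le\mu\nm X_2^2 .
\end{equation}
We also use the fact that, for nonnegative numbers,
\begin{equation}\label{eq:quad}
R^2\le a^2+bR\quad\Longrightarrow\quad R\le a+b .
\end{equation}

\subsection{Decomposition Lemmas}

\begin{lemma}\label{lem:round}
Let $v=\sum_{j\in J}v_{[j]}$, and let $p_j\in(0,1]$ and $b_j>0$ for $j\in J$. There is a random vector $\xi\in[0,1]^J$, taking finitely many values, with $\E\xi=p$, such that $V=\sum_{j\in J}(\xi_j/p_j)v_{[j]}$ has the following properties.
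\begin{enumerate}
\item[(i)] In every outcome, $\sum_jb_j\xi_j=\sum_jb_jp_j$, and at most one $\xi_j$ lies in $(0,1)$.
\item[(ii)] $\E V=v$, and $\E\nm{V_{[j]}}_2^2\le\nm{v_{[j]}}_2^2/p_j$ for each $j\in J$.
\item[(iii)] If $Q\ge0$ on all vectors supported on at most two groups, then $\E Q(V)\ge Q(v)$.
\end{enumerate}
In particular, if $b_j=d_j$, then $V$ is group $(\sum_jd_jp_j+d)$-sparse. If $b_j=1$, then $V$ is supported on at most $\lceil\sum_jp_j\rceil$ groups.
\end{lemma}

\begin{proof}
Start from $\xi=p$. Suppose two coordinates $\xi_i,\xi_j$ lie in $(0,1)$. Varying only these two, with $b_i\xi_i+b_j\xi_j$ fixed, traces a segment in $[0,1]^J$ that has $\xi$ in its relative interior. Move to one of its endpoints, with probabilities chosen so that the mean displacement is zero. At least one more coordinate then lies in $\{0,1\}$. After at most $|J|$ such steps, (i) holds and $\E\xi=p$. Property (ii) follows, because $\xi_j^2\le\xi_j$.

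In each step, $V$ changes by a vector $D$ that is supported on two groups and has conditional mean zero. Since $Q(V+D)=Q(V)+2B(V,D)+Q(D)$, the step changes $\E Q(V)$ by $\E Q(D)\ge0$. This proves (iii). The last two assertions follow from (i).
\end{proof}

For $h\in\R^n$, write $r_j=\nm{h_{[j]}}_2$ and define
\[
\theta_j(h)=\min\Bigl\{1,\frac{r_j}{\sqrt{d_j}}\Bigr\},\qquad
M(h)=\sum_{j=1}^g\theta_j(h)d_j,\qquad
e(h)=\sum_{j=1}^g\max\{0,\,r_j^2-d_j\}.
\]
These quantities are not homogeneous in $h$. For every group set $T$,
\begin{equation}\label{eq:energy}
\nm{h_T}_2^2\le|T|+e(h),\qquad\text{and}\qquad
\nm h_2^2=e(h)+\sum_j\theta_j(h)^2d_j .
\end{equation}

\begin{lemma}\label{lem:level}
Let $K>0$, let $A$ satisfy $\GRIP(K+2d,\delta)$, and suppose that $h$ is not group $K$-sparse. After $h$ is multiplied by a suitable positive scalar,
\begin{equation}\label{eq:level}
K+(1-\mu)e(h)-\mu M(h)\le2\sqrt{K+e(h)}\;\nm{Ah}_2 .
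\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of scale.} For $c>0$, let
\[
F(c)=\sum_{j:\,cr_j\ge\sqrt{d_j}}d_j+\frac\mu2\sum_{j:\,cr_j<\sqrt{d_j}}c\,r_j\sqrt{d_j}.
\]
This function is nondecreasing and right continuous, and it tends to $0$ as $c\to0$. For large $c$ it equals $\sum_{j:r_j>0}d_j$, which exceeds $K$. Hence there is a smallest $c$ with $F(c)\ge K$. Rescale $h$ so that this $c$ is $1$. Then $F(1^-)\le K\le F(1)$. From now on we write $\theta_j,M,e$ for $\theta_j(h),M(h),e(h)$.

Split the indices of the nonzero groups into
\[
J_0=\{j:r_j>\sqrt{d_j}\},\qquad J_1=\{j:r_j=\sqrt{d_j}\},\qquad J_2=\{j:0<r_j<\sqrt{d_j}\}.
\]
Unrestricted sums below run over these indices. Given $\alpha\in[1/2,1/\mu]$, let $\alpha_j$ equal $1/\mu$ on $J_0$, $\alpha$ on $J_1$, and $1/2$ on $J_2$. Put
\[
p_j=\mu\alpha_j\theta_j\in(0,1].
\]
The sum $\sum_jd_jp_j$ is affine in $\alpha$. It equals $F(1^-)$ at $\alpha=1/2$ and $F(1)$ at $\alpha=1/\mu$. We may therefore fix $\alpha$ so that
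\begin{equation}\label{eq:budget}
\sum_jd_jp_j=K .
\end{equation}

\emph{Step 2: sampling.} Let $V_0=\sum_{j\in J_0}h_{[j]}$, and note that $p_j=1$ on $J_0$. For $i=1,2$, apply Lemma~\ref{lem:round} to $\sum_{j\in J_i}h_{[j]}$ with $b_j=d_j$, obtaining independent random vectors $V_1,V_2$. Put
\[
V=V_0+V_1+V_2,\qquad X=\sum_j\alpha_jV_{[j]},\qquad Y=V-X,
\]
\[
Z=X-Y=(2/\mu-1)V_0+(2\alpha-1)V_1,\qquad z=\E Z=\sum_j(2\alpha_j-1)h_{[j]} .
\]
By \eqref{eq:budget}, the vectors $X,Y,Z$ are always group $(K+2d)$-sparse. So is every vector supported on two groups, and hence Lemma~\ref{lem:round}(iii) applies. Using independence and $\alpha\ge1/2$, we get
\[
\E B(Z,V)=B(z,h)+(2\alpha-1)\bigl[\E Q(V_1)-Q(\E V_1)\bigr]\ge B(z,h).
\]
By \eqref{eq:polar}, $\E B(Z,V)\le\mu\E\nm X_2^2$. Therefore
\begin{equation}\label{eq:step2}
\langle z,h\rangle-\mu\E\nm X_2^2\le\frac{\nm{Az}_2\nm{Ah}_2}{1+\delta}.
\end{equation}

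\emph{Step 3: the left side.} By Lemma~\ref{lem:round}(ii), the left side of \eqref{eq:step2} is at least
\[
\sum_j\Bigl(2\alpha_j-1-\frac{\mu\alpha_j^2}{p_j}\Bigr)r_j^2
=\sum_j\Bigl(2\alpha_j-1-\frac{\alpha_j}{\theta_j}\Bigr)r_j^2 .
\]
On $J_0\cup J_1$ the summand is $(\alpha_j-1)r_j^2$. On $J_2$ it is $-\theta_jd_j/2=(\alpha_j-1)\theta_jd_j$. By \eqref{eq:budget}, the sum thus equals
\begin{equation}\label{eq:left}
\Bigl(\frac1\mu-1\Bigr)e+\sum_j(\alpha_j-1)\theta_jd_j=\frac{K+(1-\mu)e-\mu M}{\mu}.
\end{equation}

\emph{Step 4: the right side.} On $J_0\cup J_1$ we have $\mu\alpha_j=p_j\le1$, and so $0\le2\alpha_j-1\le(2-\mu)\alpha_j=p_j/\delta$. Jensen's inequality, the GRIP and Lemma~\ref{lem:round}(ii) give
\[
\nm{Az}_2^2\le(1+\delta)\E\nm Z_2^2
\le\frac{1+\delta}{\delta^2}\sum_{j\in J_0\cup J_1}p_jr_j^2
\le\frac{1+\delta}{\delta^2}(K+e).
\]
Insert this and \eqref{eq:left} into \eqref{eq:step2}. Since $\mu/(\delta\sqrt{1+\delta})=2(1+\delta)^{-3/2}\le2$, we obtain \eqref{eq:level}.
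\end{proof}

\begin{lemma}\label{lem:proj}
Let $K>0$, and suppose that $K+(1-\mu)e(h)\le\mu M(h)$. Then $h\ne0$. If at most one $\theta_j(h)$ lies in $(0,1)$, then $A_h$ satisfies $\GRIP(K-d/4,\delta)$. If none does, then $A_h$ satisfies $\GRIP(K,\delta)$.
\end{lemma}

\begin{proof}
We have $M(h)>0$, so $h\ne0$. Let $\kappa=\sum_j\theta_j(1-\theta_j)d_j$. This is at most $d/4$ in the first case and is zero in the second. For a group set $T$ with $|T|\le K-\kappa$, \eqref{eq:energy} gives
\[
\nm{h_T}_2^2\le K+e-\kappa\le\mu(M+e)-\kappa\le\mu(M+e-\kappa)=\mu\nm h_2^2 .
\]
For $A=A_h$ we have $Q(z)=\langle z,h\rangle^2/\nm h_2^2$. If $z$ is supported in $T$, the Cauchy--Schwarz inequality now gives $0\le Q(z)\le\mu\nm z_2^2$.
\end{proof}

\subsection{Group Robust Null Space Property}\label{ssec:pf}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) If $h$ is group $K$-sparse, then
\begin{equation}\label{eq:trivial}
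\nm{h_S}_2\le\nm h_2\le\frac{\nm{Ah}_2}{\sqrt{1-\delta}}\le\frac{\nm{Ah}_2}{1-\mu},
\end{equation}
which suffices. Otherwise, since the claim is homogeneous in $h$, we may assume \eqref{eq:level}. Let $\theta$ consist of the numbers $\theta_j(h)$ for the groups outside $S$. Write $W=W(\theta)$ and $\Lambda=\Lambda(\theta)$, and put
\[
R=\sqrt{|S|+e},\qquad D=K-\mu(|S|+W),\qquad C=2\max\{1,\sqrt{K/|S|}\}.
\]
Then $\nm{h_S}_2\le R$ by \eqref{eq:energy}. Also $\Lambda\le\nm{h_{S^c}}_{\rm GL}\le\nm{h_{S^c}}_1$. It is therefore enough to show that $R\le\gamma_S\Lambda+\tau_S\nm{Ah}_2$. Since $M\le|S|+W$ and $2\sqrt{K+e}\le CR$, inequality \eqref{eq:level} gives
\begin{equation}\label{eq:D}
D+(1-\mu)e\le CR\nm{Ah}_2 .
\end{equation}

Suppose first that $D\le0$. Then $\theta$ is feasible in \eqref{eq:gamma}, so
\[
(1-\mu)|S|-D=\mu W+|S|-K\le(1-\mu)\gamma_S^2\Lambda^2 .
\]
Add \eqref{eq:D} and divide by $1-\mu$. This gives $R^2\le\gamma_S^2\Lambda^2+\tau_SR\nm{Ah}_2$, and \eqref{eq:quad} applies.

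Suppose next that $D>0$. Because $K\le\mu n$, we can increase the coordinates of $\theta$ within $[0,1]$ to obtain $\theta'$ with $W(\theta')=W+D/\mu$. Since $\sqrt{d_j}\le d_j$, we have $\Lambda(\theta')\le\Lambda+D/\mu$. The point $\theta'$ is feasible in \eqref{eq:gamma}, with numerator $(1-\mu)|S|$. Hence $\sqrt{|S|}\le\gamma_S(\Lambda+D/\mu)$. Using \eqref{eq:D}, we get
\[
R^2=|S|+e\le\sqrt{|S|}\,\gamma_S\Lambda+\frac{\sqrt{|S|}\,\gamma_S}{\mu}D+e
\le R\gamma_S\Lambda+\tau_SR\nm{Ah}_2 .
\]
Dividing by $R$ completes the proof of (a).

(b) Take a maximizer $\theta$ of \eqref{eq:gamma} with at most one coordinate in $(0,1)$, and let $R=\gamma_S\Lambda(\theta)$. Then
\[
(1-\mu)R^2=\mu W(\theta)+|S|-K\ge(1-\mu)|S| .
\]
Let $h$ equal $R/\sqrt{|S|}\ge1$ on $S$. In each other group $G_j$, let $h$ have one entry equal to $\theta_j\sqrt{d_j}$ and the rest zero. Then $\nm{h_S}_2=R=\gamma_S\nm{h_{S^c}}_1$. Moreover $e(h)=R^2-|S|$ and $M(h)=|S|+W(\theta)$, so $K+(1-\mu)e(h)=\mu M(h)$. Now apply Lemma~\ref{lem:proj}.
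\end{proof}

\begin{proof}[Proof of \eqref{eq:equiv} and Theorem~\ref{thm:closed}]
Differentiation shows that, for $\mu<\min\{1,t\}$,
\begin{equation}\label{eq:min}
\frac\mu\phi=\min_{a\ge1}\Bigl[(1-\mu)a+\frac{t-1}a\Bigr].
\end{equation}
The minimizer is $a=1$ if $t\le2-\mu$, and $a=\sqrt{(t-1)/(1-\mu)}$ otherwise. The right side is positive and decreasing in $\mu$, so $\phi$ is strictly increasing in $\delta$.

Now let $\delta=\delta_\star(t,L)$. If $t\le t_L$, then $\mu=t/(1+L)$ and $t\le2-\mu$. If $t\ge t_L$, then $\delta\ge1/(1+L)$, and so $2-\mu=2/(1+\delta)\le t_L\le t$. In both cases $\mu<t$, and \eqref{eq:phi} gives $\phi=1/L$. This proves \eqref{eq:equiv}.

(a) Let $K=tk$. By \eqref{eq:trivial} we may again assume \eqref{eq:level}. Put $R=\sqrt{k+e}\ge\nm{h_S}_2$ and $H=\sqrt{tk+e}$, and let
\[
P=(t-\mu)k+(1-\mu)e=(1-\mu)R^2+(t-1)k .
\]
Since $\theta_jd_j\le\sqrt{d_j}\,r_j$, we have $M\le k+\nm{h_{S^c}}_w$. So \eqref{eq:level} gives
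\begin{equation}\label{eq:P}
P\le\mu\nm{h_{S^c}}_w+2H\nm{Ah}_2 .
\end{equation}
Taking $a=R/\sqrt k$ in \eqref{eq:min} shows that $P\ge R\sqrt k\,\mu/\phi$. Next let $\omega=\min\{1,t\}-\mu$. We have $1-\mu\ge\omega$ and $t-\mu\ge\omega\max\{1,t\}$, and hence $P\ge\omega\max\{R^2,H^2\}\ge\omega RH$. Multiplying \eqref{eq:P} by $R\sqrt k/P$ and using these two lower bounds yields \eqref{eq:closed}. The last claim of (a) follows from $\nm\cdot_w\le\sqrt d\nm\cdot_1$ and \eqref{eq:equiv}.

(b) Let $a$ be the minimizer in \eqref{eq:min}, and put $W=ka/\phi$. Then
\[
\mu W=k\bigl[(1-\mu)a^2+t-1\bigr].
\]
This equals $k(t-\mu)$ or $2k(t-1)$, so $W\le2tk/\mu$. We can therefore choose numbers $\theta_j\in[0,1]$ on the groups of size $d$ outside $S$, at most one of them in $(0,1)$, with $d\sum_j\theta_j=W$. Let $h$ equal $a$ on $S$, have one entry $\theta_j\sqrt d$ in each of these groups, and vanish elsewhere.

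Then $e(h)=k(a^2-1)$ and $M(h)=k+W$. Hence $tk+(1-\mu)e(h)=\mu M(h)$, and Lemma~\ref{lem:proj} applies. Finally, $\sqrt k\nm{h_S}_2=ka=\phi W$, while $\nm{h_{S^c}}_w=W$ and $\nm{h_{S^c}}_{\rm GL}=\nm{h_{S^c}}_1=W/\sqrt d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noshift}]
In (a) and (b), let $N=\nm{h_{S^c}}_{\rm GL}\le\nm{h_{S^c}}_1$. We use Lemma~\ref{lem:round} with $b_j=1$.

(a) If $N=0$, then $h$ is group $k$-sparse and $\nm h_2\le\nm{Ah}_2/\sqrt{1-\delta}$, which suffices. Otherwise, suppose that exactly $i$ groups outside $S$ have $r_j>N/q$. Let $u$ be the restriction of $h$ to $S$ and these groups. On the nonzero groups of $v=h-u$, put $p_j=qr_j/N\le1$. Then $\sum_jp_j\le q-i$. Lemma~\ref{lem:round} gives $V$ supported on at most $q-i$ groups, with $\E V=v$ and $\E\nm V_2^2\le N^2/q$.

The vectors $u$, $X=u/\mu+V/2$ and $Y=u+V-X$ are group $(k+qd)$-sparse, and $X-Y=u/\delta$. Taking expectations in \eqref{eq:polar} gives
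\[
\frac{\nm u_2^2-\nm u_2\nm{Ah}_2}{\delta}\le\frac{B(u,h)}\delta\le\frac{\nm u_2^2}\mu+\frac{\mu N^2}{4q}.
\]
Since $1/\delta-1/\mu=(1-\delta)/(2\delta)$, this rearranges to
\[
\nm u_2^2\le\frac{\delta^2N^2}{(1-\delta^2)q}+\frac2{1-\delta}\nm u_2\nm{Ah}_2 .
\]
Now use \eqref{eq:quad} and $\nm{h_S}_2\le\nm u_2$.

(b) If $t\ge t_L$, apply (a) with $q=s-l$. So let $t<t_L$. The hypothesis on $\delta$ then reads $\mu<t/(1+L)$, and it implies $t<2-\mu$. If $s$ is odd, then $s>1+L$, so we may increase $\delta$ within this range and assume that $\mu l\ge1$. Put $N_0=s/\mu-l$, so that $N_0>Ll$. We shall prove that
\begin{equation}\label{eq:equal}
\nm{h_S}_2\le\frac{\sqrt l}{N_0}N+\frac4{t-\mu}\nm{Ah}_2 .
\end{equation}
This gives the $\ell_2$-GRNSP with $\rho=\sqrt{kl}/N_0=Ll/N_0<1$.

It suffices to treat $h\ne0$ and the set $S$ formed by the $l$ groups with the largest $r_j$. Put $u=h_S$ and $v=h_{S^c}$, and rescale so that $\nm u_2^2=l$. Then $r_j\le1$ outside $S$. We may assume that $N<N_0$, since otherwise \eqref{eq:equal} is obvious.

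Let $i$ be an integer in the interval $I=[\max\{0,s-l\},\lfloor s/2\rfloor]$. Apply Lemma~\ref{lem:round} to $u$ with $p_j=(s-i)/l$, obtaining $U$. Independently, apply it to the nonzero groups of $v$ with $p_j=ir_j/N_0$, obtaining $V$. These $p_j$ are at most $1$, because $i\le l\le N_0$. If $i=0$, the terms involving $V$ below are omitted. The vectors
\[
X=\frac{s-i}lU+\frac i{N_0}V,\qquad Y=-\frac ilU+\frac i{N_0}V
\]
are supported on at most $(s-i)+i=s$ groups, and $\E\nm X_2^2\le s-i+iN/N_0$. Take expectations in \eqref{eq:polar}, and use $s-2i\ge0$ together with Lemma~\ref{lem:round}(iii). The result is
\begin{equation}\label{eq:affine}
t\Bigl[\frac{s-2i}lQ(u)+\frac{2i}{N_0}B(u,v)\Bigr]\le\mu\Bigl[s-i\Bigl(1-\frac N{N_0}\Bigr)\Bigr].
\end{equation}
Both sides are affine in $i$, and $I$ has integer endpoints. Hence \eqref{eq:affine} holds for every \emph{real} $i\in I$.

Choose $i=\mu N_0/2=(s-\mu l)/2$. It is positive, and it is at least $s-l$ because $t<2-\mu$. It is at most $\lfloor s/2\rfloor$ because $s$ is even or $\mu l\ge1$. For this $i$, the left side of \eqref{eq:affine} is $t\mu B(u,h)$. Since $t\langle u,h\rangle=s$, we obtain
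\[
\frac{l(t-\mu)}2\Bigl(1-\frac N{N_0}\Bigr)\le\frac{t\nm{Au}_2\nm{Ah}_2}{1+\delta}.
\]
Jensen's inequality, applied to the vector $U$ for the left endpoint of $I$, gives $\nm{Au}_2^2\le(1+\delta)l/\min\{1,t\}$. As $t<2$, the right side above is at most $2\sqrt l\nm{Ah}_2$. Rearranging gives \eqref{eq:equal}.

(c) Here $\mu=t/(1+L)$. Let $h$ equal $1$ on a union $S$ of $l$ groups, have one entry $\sqrt d$ in each of $Ll$ other groups, and vanish elsewhere. Then $\nm{h_S}_1=\nm{h_{S^c}}_1=k$, $e(h)=0$ and $\mu M(h)=tk$. No $\theta_j(h)$ lies in $(0,1)$, so Lemma~\ref{lem:proj} applies at order $tk$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norms}]
A nonzero null vector is not group $K$-sparse. By Lemma~\ref{lem:level}, we may thus assume that $K+(1-\mu)e(h)\le\mu M(h)$. Let $J=\{j:0<\theta_j(h)<1\}$ and $v=\sum_{j\in J}h_{[j]}$. Apply Lemma~\ref{lem:round} with $p_j=\theta_j(h)$ and $b_j=d_j$, and put $\tilde h=h-v+V$.

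For $j\in J$ we have $\nm{\tilde h_{[j]}}_2=\xi_j\sqrt{d_j}$. So in every outcome $e(\tilde h)=e(h)$ and $M(\tilde h)=M(h)$, and at most one $\theta_j(\tilde h)$ lies in $(0,1)$. Lemma~\ref{lem:proj} therefore applies to every outcome.

Each $\tilde h_{[j]}$ is $h_{[j]}$ times a nonnegative factor of mean one. By decomposability,
\[
\E\bigl[\nm{\tilde h_S}-\rho\nm{\tilde h_{S^c}}\bigr]=\nm{h_S}-\rho\nm{h_{S^c}}\ge0 .
\]
Hence some outcome satisfies the required inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Part (a) is Theorem~\ref{thm:closed} with $d=1$. For (b), let
\[
f(\lambda)=\frac{\lambda^2+t-1}{\lambda^2+\lambda},\qquad\lambda>0 .
\]
The value $\delta=\bar\delta$ corresponds to $\mu=f(\nu)<1$. The derivative $f'(\lambda)$ has the sign of $\lambda^2-2(t-1)\lambda-(t-1)$, so $f$ is decreasing on $(0,\nu]$. Also
\[
f(\nu)-\frac t{1+\nu}=\frac{(\nu-1)(\nu+1-t)}{\nu^2+\nu}>0 .
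\]
Given $\delta<\bar\delta$, we may therefore increase $\delta$ and assume that $t/(1+\nu)\le\mu<f(\nu)$. Then Theorem~\ref{thm:main} applies with $K=tk$ to every $S$ with $|S|=k$, and only such sets need to be considered. In \eqref{eq:gamma} we have $W=\Lambda=\lambda k$ with $0<\lambda\le\nu$. The inequality $\mu<f(\lambda)$ says that $\mu\lambda+1-t<(1-\mu)\lambda^2$. Thus $k\gamma_S^2<1$, which gives the $\ell_2$-RNSP.

For the converse, let $\mu=f(\nu)$. Let $h$ equal $\nu$ on a set $S$ of size $k$ and $1$ elsewhere. Then $\nm{h_S}_1=\nm{h_{S^c}}_1$, $e(h)=k(\nu^2-1)$ and $M(h)=k(1+\nu)$. Hence $tk+(1-\mu)e(h)=\mu M(h)$, and Lemma~\ref{lem:proj} applies at order $tk$.
\end{proof}

\subsection{Error Bounds on the Recovered Vector}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Let $h=\hat x-x$, so that $\nm{Ah}_2\le2\epsilon$, and let $S$ attain $\sigma$. From $\nm{x+h}_1\le\nm x_1$ and the triangle inequality, $\nm{h_{S^c}}_1\le\nm{h_S}_1+2\sigma$. Combined with \eqref{eq:L1}, this gives $\nm{h_{S^c}}_1\le2(\sigma+\tau\epsilon)/(1-\rho)$. Hence
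\[
\nm h_1\le(1+\rho)\nm{h_{S^c}}_1+2\tau\epsilon\le\Delta .
\]
Now let $l=\lfloor k/d\rfloor$. The $l$ entries of $h$ of largest magnitude lie in some $T\in\GkS$. All entries outside $T$ have magnitude at most $\Delta/l$, so $\nm{h_{T^c}}_p\le l^{1/p-1}\Delta$. By H\"older's inequality and \eqref{eq:GRNSP},
\[
\nm{h_T}_p\le k^{1/p-1/2}\nm{h_T}_2\le k^{1/p-1}(\rho\Delta+2\tau\epsilon).
\]
Adding the two bounds completes the proof.
\end{proof}

\section{Conclusions}

We have determined, for every partition and every order, the null space constant that the GRIP guarantees, up to an additive shift of $9d/4$ in the order. The answer depends on the group sizes through the one-variable problem \eqref{eq:gamma}, and it is attained by scaled projections with a one-dimensional kernel. In particular, the ratio $d/\dmin$ can be removed from the theorem of \cite{RV}, and orders below the sparsity level suffice for recovery.

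Two questions remain. The first is to find the exact threshold when the order is a small multiple of $d$, where the second example of Section~\ref{sec:num} shows that the closed form can fail. The second is to find the optimal noise constant $\tau$ for a given partition.

\end{document}
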